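# A Short Proof of Sparsity and Asymptotic Normality for the Weighted Wilcoxon-type SCAD Estimator

Claude

*Autonomous unpublished manuscript*

**Summary:** The weighted Wilcoxon-type smoothly clipped absolute deviation (WW-SCAD) method of Wang and Li (2009) combines rank regression with variable selection. Their main theorem states that if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then the zero coefficients are estimated as exactly zero with probability tending to one, and the other estimates are asymptotically normal. This paper gives a short, self-contained proof in their setting. The dimension is fixed, their design conditions hold, and the weights are either bounded or a fixed function of pairs of independent, identically distributed covariates. The error density need only be bounded. We compare the estimator with a single point, whose penalized coordinates lie on the opposite side of zero from those of the estimator. One subgradient inequality at that point gives the rate of convergence, exact sparsity and the linear expansion together. No uniform approximation of the loss, limit theorem for minimizers, or earlier result on rank estimators is used.

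**Key words:** Asymptotic normality; Convex loss; Discretization; Oracle property; Rank regression; Smoothly clipped absolute deviation; Subgradient.

## 1. Introduction

Penalized rank regression is a natural way to select variables when the data contain outliers. Its theory is more delicate than that of penalized least squares, because the loss is not differentiable and its terms are dependent. Wang and Li (2009) introduced the WW-SCAD, which joins a weighted Wilcoxon dispersion function to the SCAD penalty of Fan and Li (2001), linearized as in Zou and Li (2008). Their Theorem 1 establishes its sparsity and asymptotic normality. This paper proves that theorem from one mean and variance calculation and one inequality.

There are two established routes to results of this kind. The first starts from an approximation of the rank dispersion function or its gradient that is uniform over shrinking neighborhoods; see Jurečková (1971), Jaeckel (1972), Sievers (1983) and Naranjo and Hettmansperger (1994). Root-$n$ consistency, sparsity and normality are then proved in turn, in the manner of Fan and Li (2001). Johnson and Peng (2008) give closely related results for unweighted rank regression.

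The second route, which is the shortest we know, uses convexity. A pointwise expansion of the loss is made uniform by the convexity lemma, and is then transferred to the minimizer (Pollard, 1991; Hjort and Pollard, 1993). For pairwise losses see Honoré and Powell (1994) and Brunel (2025). For penalized versions see Knight and Fu (2000), Zou and Li (2008), Zou and Yuan (2008) and Rejchel (2017).

A limit theorem for the minimizer shows only that the estimates of the zero coefficients are $o_p(n^{-1/2})$. Exact sparsity takes a further argument. Zou and Yuan (2008) compare the slope of their penalty with the global Lipschitz constant of the loss, which is of order $n$. This is not possible for the WW-SCAD, whose penalty has slope $n\lambda_n=o(n)$. One has instead to control the slope of the loss near a random point, such as the oracle estimator in Fan, Xue and Zou (2014). Hejný, Wallin and Bogdan (2025) treat the recovery of general patterns under nonsmooth losses by empirical process methods.

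Our proof replaces the uniform approximation, the transfer to the minimizer and the separate sparsity argument by a single comparison. Whenever the estimate of a zero coefficient is nonzero, we give the comparison point a small coordinate of the opposite sign. Each such coefficient then contributes a definite amount to the optimality inequality, however small its estimate may be. The inequality therefore bounds the *number* of falsely selected variables along with the error of the linear expansion. The same lemma, applied with no penalized coordinates, handles the initial estimator.

Several ingredients are borrowed. Testing a minimizer against the subgradient at another point goes back to Minty (1962). Restricting a random point to a lattice, so that pointwise convergence applies to it, is Le Cam's discretization device; see van der Vaart (1998, Section 5.7). The variance calculation is the projection argument of Hoeffding (1948). Obtaining consistency and normality together from convexity is the theme of Hjort and Pollard (1993). The reduction of the linearized SCAD penalty to an $L_1$ penalty on the zero coefficients follows Zou and Li (2008) and Fan, Xue and Zou (2014). What we believe to be new is the choice of comparison point and the resulting inequality (A.4).

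Section 2 defines the estimator. Section 3 states the assumptions, the theorem and the lemmas behind it, and Section 4 concludes. All proofs are given in full in the Appendix.

## 2. The Weighted Wilcoxon-type SCAD Estimator

The observations follow the model
$$Y_i=\alpha+\mathbf x_i'\boldsymbol\beta_0+\epsilon_i,\qquad i=1,\ldots,n,$$
where $\mathbf x_i'$ is the $i$th row of a centered $n\times d$ matrix $\mathbf X$. Neither $d$ nor $\boldsymbol\beta_0$ depends on $n$. We write $\boldsymbol\beta_0=(\boldsymbol\beta_{10}',\mathbf 0')'$, where all $s$ components of $\boldsymbol\beta_{10}$ are nonzero and $1\le s\le d$.

Other vectors and matrices are partitioned in the same way. Thus $\mathbf u_1$ and $\mathbf u_2$ are the two blocks of $\mathbf u\in\mathbb R^d$, while $u_k$ is its $k$th coordinate. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$ norm and $\|\cdot\|_0$ for the number of nonzero coordinates. We set $\operatorname{sgn}(0)=0$.

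### 2.1 *The estimator*

Let $b_{ij}=b_{ji}$ be positive weights and let $e_i=Y_i-\mathbf x_i'\boldsymbol\beta$. The initial estimator $\widetilde{\boldsymbol\beta}$ minimizes $\sum_{i<j}b_{ij}|e_i-e_j|$. The WW-SCAD estimator $\widehat{\boldsymbol\beta}$ minimizes
$$n^{-1}\sum_{i<j}b_{ij}|e_i-e_j|+n\sum_{k=1}^d p'_{\lambda_n}(|\widetilde\beta_k|)\,|\beta_k|.\tag{1}$$
Here the SCAD derivative $p'_\lambda$ equals $\lambda$ on $[0,\lambda]$, vanishes on $[a\lambda,\infty)$ and is linear in between, with $a>2$ fixed.

Both objective functions are continuous. When the differences $\mathbf x_i-\mathbf x_j$ span $\mathbb R^d$, both tend to infinity with $\|\boldsymbol\beta\|$, so minimizers exist. Under the conditions below this happens with probability tending to one. Our results hold for any measurable choice of minimizers.

### 2.2 *Local coordinates*

Put $\boldsymbol\beta=\boldsymbol\beta_0+n^{-1/2}\mathbf u$ and define
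$$\mathbf z_i=n^{-1/2}\mathbf x_i,\qquad \mathbf c_{ij}=n^{-1}b_{ij}(\mathbf z_i-\mathbf z_j),\qquad \mathbf c_i=\sum_j\mathbf c_{ij},$$
so that $\mathbf c_{ji}=-\mathbf c_{ij}$ and $\mathbf c_{ii}=\mathbf 0$. The first term of (1) becomes the convex function
$$D_n(\mathbf u)=n^{-1}\sum_{i<j}b_{ij}\,|(\mathbf z_i-\mathbf z_j)'\mathbf u-\epsilon_i+\epsilon_j|.$$
At every $\mathbf u$, including points where residuals are tied, a subgradient of $D_n$ is
$$\mathbf S_n(\mathbf u)=\sum_{i<j}\mathbf c_{ij}\operatorname{sgn}\{(\mathbf z_i-\mathbf z_j)'\mathbf u-\epsilon_i+\epsilon_j\}.$$
That is, $D_n(\mathbf w)\ge D_n(\mathbf u)+\mathbf S_n(\mathbf u)'(\mathbf w-\mathbf u)$ for all $\mathbf w$.

## 3. Asymptotic Properties

### 3.1 *Notation and assumptions*

Let $\mathbf W$ be the $n\times n$ matrix with off-diagonal entries $-b_{ij}/n$ and zero row sums. Then $\mathbf c_i'$ is the $i$th row of $n^{-1/2}\mathbf W\mathbf X$, and
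$$\mathbf C_n:=n^{-1}\mathbf X'\mathbf W\mathbf X=\sum_{i<j}\mathbf c_{ij}(\mathbf z_i-\mathbf z_j)',\qquad \mathbf V_n:=n^{-1}\mathbf X'\mathbf W^2\mathbf X=\sum_i\mathbf c_i\mathbf c_i'.\tag{2}$$
We work under three conditions.

**(C1)** The errors are independent and identically distributed (i.i.d.), and are independent of the covariates and weights. They have distribution function $F$ and a bounded density $f$.

**(C2)** The matrices $\mathbf C_n$, $\mathbf V_n$ and $n^{-1}\mathbf X'\mathbf X$ converge in probability to nonrandom positive definite matrices $\mathbf C$, $\mathbf V$ and $\boldsymbol\Sigma$. Also, $\max_i\|\mathbf z_i\|\xrightarrow{p}0$ and $\max_i\|\mathbf c_i\|\xrightarrow{p}0$.

**(C3)** Either (a) the weights are bounded by a constant, or (b) $b_{ij}=b(\mathbf x_i,\mathbf x_j)$ for a fixed measurable function $b$ and i.i.d. covariates, taken before centering.

These conditions cover the setting of Wang and Li (2009).

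- They assume that $f$ is absolutely continuous with finite Fisher information $I(f)$. Such a density is bounded, because $\sup f\le\int|f'|\le I(f)^{1/2}$.
- Given the matrix limits, the last two requirements in (C2) are equivalent to Huber's condition for $\mathbf X$ and $\mathbf W\mathbf X$, namely that the largest leverage tends to zero.
- Case (b) of (C3) is their Mallows-type model, in which $\mathbf C$ and $\mathbf V$ are integrals with respect to the covariate distribution. We add no bound or moment condition on $b$.
- Case (a) allows fixed or random designs. It includes constant weights and their GR weights, which depend on the whole design through estimates of location and scatter.

Throughout, we write
$$\kappa=2\int f^2,\qquad \tau=\Big(\sqrt{12}\int f^2\Big)^{-1},\qquad \mathbf Z_n=\sum_i\mathbf c_i\{2F(\epsilon_i)-1\}.$$

### 3.2 *Sparsity and asymptotic normality*

The following is Theorem 1 of Wang and Li (2009), with the linear expansion made explicit.

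**THEOREM 1:** *Suppose that (C1)–(C3) hold, that $\lambda_n\to0$ and that $\sqrt n\lambda_n\to\infty$. Then $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$, and*
$$\sqrt n(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})=(\kappa\mathbf C_{11})^{-1}\mathbf Z_{n1}+o_p(1)\xrightarrow{d}N_s(\mathbf 0,\tau^2\mathbf C_{11}^{-1}\mathbf V_{11}\mathbf C_{11}^{-1}).$$

When $b_{ij}\equiv1$ we have $\mathbf W\mathbf X=\mathbf X$, and hence $\mathbf C=\mathbf V=\boldsymbol\Sigma$. This gives their oracle property for Wilcoxon weights.

**COROLLARY 1:** *If $b_{ij}\equiv1$ in Theorem 1, the limiting covariance matrix is $\tau^2\boldsymbol\Sigma_{11}^{-1}$.*

*Remark 1.* The original theorem displays the probability of $\widehat{\boldsymbol\beta}_2=\mathbf 0$ as equal to one. The summary of that paper makes clear that a limit is meant, and equality for finite $n$ fails in general. Indeed, with normal errors the response vector has positive probability of lying very near $\mathbf X\boldsymbol\beta$ for a $\boldsymbol\beta$ whose components all exceed $a\lambda_n$. The penalty then vanishes and no coefficient is set to zero.

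### 3.3 *The steps of the proof*

The first lemma contains the main idea. It applies to any convex loss and assumes nothing in advance about the size of the minimizer.

**LEMMA 1:** *Let $D_n$ be finite random convex functions on $\mathbb R^d$ with subgradients $\mathbf S_n$. Suppose that for each fixed $\mathbf u$,*
$$\mathbf S_n(\mathbf u)=\mathbf H\mathbf u-\mathbf Z_n+o_p(1),\tag{3}$$
*where $\mathbf Z_n=O_p(1)$ and $\mathbf H$ is a nonrandom matrix whose leading $s\times s$ block $\mathbf H_{11}$ is invertible. Let $\rho_n\to\infty$. If $\widehat{\mathbf u}$ minimizes $D_n(\mathbf u)+\rho_n\|\mathbf u_2\|_1$ with probability tending to one, then*
$$\|\widehat{\mathbf u}_1-\mathbf H_{11}^{-1}\mathbf Z_{n1}\|_1+\rho_n\|\widehat{\mathbf u}_2\|_0\xrightarrow{p}0.$$
*In particular, $P(\widehat{\mathbf u}_2=\mathbf 0)\to1$. The case $s=d$, in which there is no penalty, is included.*

To verify (3) for the weighted Wilcoxon loss, we need individual pairs of observations to be negligible, in the sense that
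$$A_n:=\sum_{i,j}\|\mathbf c_{ij}\|^2\xrightarrow{p}0.\tag{4}$$

**LEMMA 2:** *Under (C1), (C2) and (4), the subgradient of Section 2.2 satisfies (3) with $\mathbf H=\kappa\mathbf C$ and the vector $\mathbf Z_n$ of Section 3.1. Moreover, $\mathbf Z_n\xrightarrow{d}N_d(\mathbf 0,\mathbf V/3)$.*

If $b_{ij}\le B$, then (4) is immediate:
$$A_n\le B^2n^{-2}\sum_{i,j}\|\mathbf z_i-\mathbf z_j\|^2\le4B^2n^{-1}\sum_i\|\mathbf z_i\|^2=O_p(n^{-1}).\tag{5}$$
Lemmas 1 and 2 therefore suffice for all bounded weights, including both weighting schemes that Wang and Li implement.

### 3.4 *Unbounded weights*

For an unbounded weight function, (4) already follows from the assumed convergence of $\mathbf V_n$.

**LEMMA 3:** *Conditions (C2) and (C3)(b) imply (4).*

*Remark 2.* Condition (C3) is used only to obtain (4), so Theorem 1 holds with (4) in its place. It cannot simply be dropped. Take $d=s=1$, $n=2m$ with $m$ odd, and $x_i=(-1)^i$. Give every pair the weight $n^{-2}$, and add $n$ to the weights of the pairs $(2k-1,2k)$. Then $\mathbf W\mathbf X=(2+n^{-2})\mathbf X$, so (C2) holds with $C=2$ and $V=4$.

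The added weights contribute $2n\sum_k|(Y_{2k}-Y_{2k-1})/2-\beta|$ to $\sum_{i<j}b_{ij}|e_i-e_j|$, and the rest has Lipschitz constant at most one. Hence $\widetilde\beta$ is the median of the $m$ variables $(Y_{2k}-Y_{2k-1})/2$, and $\widehat\beta=\widetilde\beta$ with probability tending to one. These variables have median $\beta_0$ and a continuous density equal to $\kappa$ there. The limiting variance of $\sqrt n(\widehat\beta-\beta_0)$ is thus $1/(2\kappa^2)=3\tau^2/2$, whereas the formula in Theorem 1 would give $\tau^2$.

## 4. Summary

We have proved the main theorem of Wang and Li (2009) under (C1)–(C3), which cover their setting and relax finite Fisher information to a bounded error density. The subgradient is expanded only at fixed points. A single comparison then yields consistency, sparsity and the linear expansion. Since Lemma 1 does not involve ranks, it applies to any other convex loss that satisfies (3). Their results on local contamination and on the BIC-type choice of $\lambda_n$ are not treated here.

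## Appendix: Proofs

### *Proof of Lemma 1*

Fix $\delta>0$ and put $\mathbf u_1^*=\mathbf H_{11}^{-1}\mathbf Z_{n1}$. For $k\le s$, let $\sigma_k=1$ if $\widehat u_k\ge u_k^*$ and $\sigma_k=-1$ otherwise.

*The comparison point.* Define $\mathbf v$ by first setting
$$v_k=-\delta\operatorname{sgn}(\widehat u_k),\qquad k>s,$$
and then choosing $\mathbf v_1\in\delta\mathbf H_{11}^{-1}\mathbb Z^s$ so that
$$2\delta\le\sigma_k(\mathbf H\mathbf v-\mathbf Z_n)_k<3\delta,\qquad k\le s.\tag{A.1}$$
There is exactly one such $\mathbf v_1$, because the coordinates of $\mathbf H_{11}\mathbf v_1$ range freely over $\delta\mathbb Z$. From the identity $\mathbf H_{11}(\mathbf v_1-\mathbf u_1^*)=(\mathbf H\mathbf v-\mathbf Z_n)_1-\mathbf H_{12}\mathbf v_2$, where the subscript 1 denotes the first block, we get
$$\|\mathbf v_1-\mathbf u_1^*\|_1\le K\delta,\tag{A.2}$$
with $K$ depending only on $\mathbf H$.

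Thus $\mathbf v=O_p(1)$, whatever the size of $\widehat{\mathbf u}$. Also, $\mathbf v$ lies in the nonrandom set $\Lambda=\delta\mathbf H_{11}^{-1}\mathbb Z^s\times\{-\delta,0,\delta\}^{d-s}$. Let $\mathbf R_n(\mathbf u)$ be the remainder in (3). For every $L>0$,
$$P\{\|\mathbf R_n(\mathbf v)\|>\delta\}\le P(\|\mathbf v\|>L)+\sum_{\mathbf u\in\Lambda,\ \|\mathbf u\|\le L}P\{\|\mathbf R_n(\mathbf u)\|>\delta\}.$$
The sum has finitely many terms. Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero. We combine this with (A.1), with $\mathbf H\mathbf v-\mathbf Z_n=O_p(1)$ and with $\rho_n\to\infty$. With probability tending to one, $\mathbf g=\mathbf S_n(\mathbf v)$ then satisfies
$$\delta\le\sigma_kg_k\le4\delta\quad(k\le s),\qquad |g_k|\le\rho_n/2\quad(k>s).\tag{A.3}$$

*The inequality.* Suppose that (A.3) holds and that $\widehat{\mathbf u}$ is a minimizer. Move from $\widehat{\mathbf u}$ to $\widehat{\mathbf u}+t(\mathbf v-\widehat{\mathbf u})$, with $t\in(0,1)$ so small that no nonzero penalized coordinate reaches zero. Penalized coordinates that are zero stay zero, and the others move toward zero. The penalty therefore falls by exactly $t\rho_n\|\mathbf v_2-\widehat{\mathbf u}_2\|_1$. By convexity, the loss rises by at most
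$$t\{D_n(\mathbf v)-D_n(\widehat{\mathbf u})\}\le t\,\mathbf g'(\mathbf v-\widehat{\mathbf u}).$$
Minimality of $\widehat{\mathbf u}$, followed by (A.2) and (A.3), gives
$$\begin{aligned}\rho_n\|\mathbf v_2-\widehat{\mathbf u}_2\|_1&\le\mathbf g_1'(\mathbf v_1-\mathbf u_1^*)-\mathbf g_1'(\widehat{\mathbf u}_1-\mathbf u_1^*)+\mathbf g_2'(\mathbf v_2-\widehat{\mathbf u}_2)\\&\le4K\delta^2-\delta\|\widehat{\mathbf u}_1-\mathbf u_1^*\|_1+\tfrac12\rho_n\|\mathbf v_2-\widehat{\mathbf u}_2\|_1.\end{aligned}$$
By the choice of signs, $\|\mathbf v_2-\widehat{\mathbf u}_2\|_1\ge\delta\|\widehat{\mathbf u}_2\|_0$. Rearranging and dividing by $\delta$, we obtain
$$\|\widehat{\mathbf u}_1-\mathbf u_1^*\|_1+\tfrac12\rho_n\|\widehat{\mathbf u}_2\|_0\le4K\delta.\tag{A.4}$$
For each $\delta>0$ this holds with probability tending to one, which proves the lemma. ∎

### *Proof of Lemma 2*

Let $E_*$ denote expectation given the covariates and weights. Covariances below are conditional in the same way.

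*A bound on the design.* Since $\mathbf c_{ij}$ is a nonnegative multiple of $\mathbf z_i-\mathbf z_j$,
$$q_i:=\sum_j\|\mathbf c_{ij}\|\,\|\mathbf z_i-\mathbf z_j\|=\sum_j\mathbf c_{ij}'(\mathbf z_i-\mathbf z_j)=\mathbf c_i'\mathbf z_i-\sum_j\mathbf c_{ij}'\mathbf z_j.$$
By (2), the Cauchy–Schwarz inequality, (C2) and (4),
$$\begin{aligned}\sum_iq_i&=2\operatorname{tr}\mathbf C_n=O_p(1),\\ \sum_iq_i^2&\le2\max_i\|\mathbf z_i\|^2\operatorname{tr}\mathbf V_n+2A_n\sum_j\|\mathbf z_j\|^2=o_p(1).\end{aligned}\tag{A.5}$$

*The expansion.* Fix $\mathbf u$ and put $t_{ij}=(\mathbf z_i-\mathbf z_j)'\mathbf u$. Because $\mathbf c_{ji}=-\mathbf c_{ij}$,
$$\mathbf S_n(\mathbf u)+\mathbf Z_n=\sum_{i<j}\mathbf c_{ij}h_{ij},\qquad h_{ij}=\operatorname{sgn}(t_{ij}-\epsilon_i+\epsilon_j)+2F(\epsilon_i)-2F(\epsilon_j).$$
We have $|h_{ij}|\le3$ and
$$E_*(h_{ij}\mid\epsilon_i)=2\{F(\epsilon_i)-F(\epsilon_i-t_{ij})\},\qquad E_*(h_{ij}\mid\epsilon_j)=2\{F(\epsilon_j+t_{ij})-F(\epsilon_j)\}.$$
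Both expressions are at most $2\bar f|t_{ij}|$ in absolute value, where $\bar f=\sup f$.

For the mean, note that $F$ is Lipschitz and $F'=f$ almost everywhere. Dominated convergence gives $2E\{F(\epsilon_1+t)-F(\epsilon_1)\}=\kappa t+o(|t|)$ as $t\to0$. Since $\max_{i,j}|t_{ij}|\xrightarrow{p}0$, (2) and (A.5) yield
$$\|E_*\{\mathbf S_n(\mathbf u)+\mathbf Z_n\}-\kappa\mathbf C_n\mathbf u\|\le o_p(1)\,\|\mathbf u\|\sum_iq_i=o_p(1).$$

For the variance, $h_{ij}$ and $h_{kl}$ are conditionally independent when the two pairs are disjoint. When the pairs share exactly one index, their covariance equals the covariance of their conditional expectations given the shared error. Its absolute value is therefore at most $4\bar f^2|t_{ij}||t_{kl}|$. Grouping these terms by the shared index, and adding the terms with identical pairs, we find
$$E_*\Big\|\sum_{i<j}\mathbf c_{ij}(h_{ij}-E_*h_{ij})\Big\|^2\le4\bar f^2\|\mathbf u\|^2\sum_iq_i^2+9A_n=o_p(1).$$
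The conditional Chebyshev inequality and $\mathbf C_n\xrightarrow{p}\mathbf C$ now give (3) with $\mathbf H=\kappa\mathbf C$.

*The normal limit.* The variables $2F(\epsilon_j)-1$ are independent and uniform on $[-1,1]$. Hence, for $\boldsymbol\theta\in\mathbb R^d$,
$$E_*\exp(\mathrm i\boldsymbol\theta'\mathbf Z_n)=\prod_j\frac{\sin(\boldsymbol\theta'\mathbf c_j)}{\boldsymbol\theta'\mathbf c_j}\xrightarrow{p}\exp(-\boldsymbol\theta'\mathbf V\boldsymbol\theta/6),$$
where a factor is read as one if $\boldsymbol\theta'\mathbf c_j=0$. The limit holds because $\log(t^{-1}\sin t)\sim-t^2/6$ as $t\to0$, $\max_j\|\mathbf c_j\|\xrightarrow{p}0$ and $\mathbf V_n\xrightarrow{p}\mathbf V$. Taking expectations and using bounded convergence completes the proof. ∎

### *Proof of Theorem 1*

Condition (4) holds by (5) or by Lemma 3, so Lemma 2 applies.

The vector $\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)$ minimizes $D_n$. By Lemma 1, with $d$ in place of $s$, it is $O_p(1)$. Since $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, with probability tending to one we have
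$$|\widetilde\beta_k|>a\lambda_n\quad(k\le s),\qquad|\widetilde\beta_k|\le\lambda_n\quad(k>s).$$
On this event, the objective function (1) at $\boldsymbol\beta_0+n^{-1/2}\mathbf u$ equals $D_n(\mathbf u)+\sqrt n\lambda_n\|\mathbf u_2\|_1$.

Apply Lemma 1 again, now with $\rho_n=\sqrt n\lambda_n$ and $\widehat{\mathbf u}=\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)$. This gives $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and the stated expansion. The normal limit follows from $\mathbf Z_{n1}\xrightarrow{d}N_s(\mathbf 0,\mathbf V_{11}/3)$ and $1/(3\kappa^2)=\tau^2$. ∎

### *Proof of Lemma 3 (needed only for unbounded weights)*

We use two standard inequalities; see O'Donnell (2014, Section 9.1). Bonami's inequality states that $EQ^4\le9^r(EQ^2)^2$ for a real polynomial $Q$ of degree at most $r$ in independent fair signs. The Paley–Zygmund inequality states that $P(U\ge EU/4)\ge(9/16)(EU)^2/EU^2$ for $U\ge0$ with $0<EU^2<\infty$. Taking $r=3$ and $U=Q^2$, and using $EQ^2\ge(EQ)^2$, gives
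$$P(|Q|\ge|EQ|/2)\ge1/1296.\tag{A.6}$$
This also holds trivially when $Q\equiv0$.

Put $T_n=\operatorname{tr}\mathbf V_n=\sum_i\|\sum_j\mathbf c_{ij}\|^2$, so that $T_n\xrightarrow{p}\operatorname{tr}\mathbf V$. We recompute this sum on a random half of the sample. Let $\xi_1,\ldots,\xi_n$ be i.i.d. Bernoulli$(1/2)$ variables, independent of the covariates, and set
$$T_n^*=\sum_i\xi_i\Big\|\sum_j\xi_j\mathbf c_{ij}\Big\|^2.$$
Condition on the $\xi_i$, and suppose that $\sum_i\xi_i=m\ge1$. By (C3)(b), $T_n^*$ then has the distribution of $(m/n)^3T_m$. Since $n^{-1}\sum_i\xi_i\xrightarrow{p}1/2$, it follows that $Q_n:=8T_n^*-T_n\xrightarrow{p}0$.

Given the covariates instead, $Q_n$ is a polynomial of degree at most three in the signs $2\xi_i-1$. Because $\mathbf c_{ii}=\mathbf 0$,
$$E_*T_n^*=\frac12\sum_i\Big(\frac14\|\mathbf c_i\|^2+\frac14\sum_j\|\mathbf c_{ij}\|^2\Big)=\frac{T_n+A_n}{8},$$
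so $E_*Q_n=A_n$. Applying (A.6) conditionally gives, for every $\eta>0$,
$$P(A_n>\eta)\le1296\,P(|Q_n|>\eta/2)\to0.\qquad∎$$

## References

Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.

Hejný, I., Wallin, J., and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19**, 293–325.

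Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics* **64**, 241–278.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics* **43**, 1449–1458.

Johnson, B. A. and Peng, L. (2008). Rank-based variable selection. *Journal of Nonparametric Statistics* **20**, 241–252.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *The Annals of Mathematical Statistics* **42**, 1328–1338.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics* **28**, 1356–1378.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29**, 341–346.

Naranjo, J. D. and Hettmansperger, T. P. (1994). Bounded influence rank regression. *Journal of the Royal Statistical Society, Series B* **56**, 209–220.

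O'Donnell, R. (2014). *Analysis of Boolean Functions*. New York: Cambridge University Press.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Rejchel, W. (2017). Model selection consistency of U-statistics with convex loss and weighted lasso penalty. *Journal of Nonparametric Statistics* **29**, 768–791.

Sievers, G. L. (1983). A weighted dispersion function for estimation in linear models. *Communications in Statistics, Theory and Methods* **12**, 1161–1179.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, L. and Li, R. (2009). Weighted Wilcoxon-type smoothly clipped absolute deviation method. *Biometrics* **65**, 564–571.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics* **36**, 1509–1533.

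Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics* **36**, 1108–1126.
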